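# A Cube-Root Law for Zero-Attracting Diffusion Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much a zero attractor can accelerate an adaptive filter or a diffusion network. For a vector with $L$ taps, $Q$ of them nonzero, the least mean-square (LMS) algorithm needs about $L/\varepsilon$ iterations to reach mean-square deviation $\varepsilon$. We prove that, with a constant step size and white Gaussian regressors, every entrywise zero attractor needs $L^{1/3}Q^{2/3}/\varepsilon$ iterations to do so without overshoot. The attractor may be nonconvex, discontinuous and adapted online. When it is applied in the usual gradient form, the optimal time on every connected network is $L^{1/3}Q^{2/3}/\varepsilon+\sqrt{L/\varepsilon}$. A fixed $l_0+l_1$ threshold with the sign score attains this time under arbitrary impulsive noise. Its proximal form removes the second term for a single filter or a fully connected network. In contrast, the standard $l_0$ attractor needs at least $\sqrt{LQ}/\varepsilon$ iterations. All bounds hold up to logarithmic factors and concern the exact recursions.

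## I. Introduction

Zero attraction is a widely used way of exploiting sparsity in adaptive estimation: at each iteration, every weight is pulled toward zero by a function of its own value. It underlies the zero-attracting LMS [2], the $l_0$-LMS [3], their diffusion versions [4], [5], and the truncated-gradient and forward-backward methods of online learning [6], [7].

Yu, He, Yang, Wang and de Lamare [1] combined zero attraction with a robust score in their sparsity-aware diffusion normalized least mean M-estimate (D-SNLMM) algorithm. They list six attractors, choose an $l_0$ surrogate on empirical grounds, and compare its gradient and proximal forms by simulation. Their approximate analysis gives an implicit range of parameters in which the attractor helps. This leaves two questions. How large can the gain be, and which attractor achieves it?

For LMS, the product of learning time and mean-square deviation (MSD) is proportional to $L$ [8]. The analyses of attractors in [1], [9] treat a given attractor and assume Gaussian weight errors. The rigorous scaling limit in [10] concerns a fixed Lipschitz attractor acting over times proportional to $L$. Dual averaging was motivated in part by the weak sparsity of truncated gradients [11], and a multistage version replaces $L$ by $Q\ln L$ [12]. However, it stores an accumulator that is never shrunk. Lower bounds for all separable penalties are known for batch estimators on specially constructed designs [13]. We know of no earlier result that identifies the limit of zero attraction as a class.

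Our contributions are the following.

1) We prove that no entrywise attractor reduces the effective dimension below $L^{1/3}Q^{2/3}$ (Theorem 1). This covers the normalization and the adaptive rejection threshold of [1].

2) We attain the bound with a fixed threshold rule, without any moment or symmetry condition on the impulsive noise (Theorem 2).

3) We show that the $l_0$ attractor of [1], [3] is polynomially slower, for every choice of its range (Theorem 3).

**Table I.** Worst-case learning time, up to logarithmic factors.

| Algorithm | Time to reach MSD $\varepsilon$ |
|---|---|
| LMS [8] | $L/\varepsilon$ |
| $l_0$ attractor of [1], [3] | at least $\sqrt{LQ}/\varepsilon$ |
| Best attractor, gradient form, any network | $L^{1/3}Q^{2/3}/\varepsilon+\sqrt{L/\varepsilon}$ |
| Best attractor, single filter or fully connected network | $L^{1/3}Q^{2/3}/\varepsilon$ |
| Unrestricted estimator, Gaussian noise [12] | $Q/\varepsilon$ |

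Several ingredients have precedents. The $l_0+l_1$ penalty appears in batch regression [14], and the sign score is that of [15]. The use of coupling to show that a power-limited noisy chain forgets its input is related to [16]. Our drift argument is of Lamperti's type [17].

Section II gives the model, and Section III defines the learning time and the proposed attractor. Section IV contains the analysis, and Section V concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\bar x$ is the average of the entries of $\boldsymbol x$, and $\Lambda=\ln L$. Throughout, $L$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on the network, the noise laws and the constants in the assumptions. We write $f\lesssim g$ for $f\le\Lambda^Cg$. A probability is *negligible* if it is $O(L^{-D})$ for every fixed $D$. A union of polynomially many uniformly negligible events is negligible.

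## II. Signal Model and D-SNLMM Algorithm

At time $i$, node $k$ of an $N$-node network observes a regressor $\boldsymbol u_{k,i}\in\mathbb R^L$ and
$$d_k(i)=\boldsymbol u_{k,i}^{\rm T}\boldsymbol w^o+v_k(i).\tag{1}$$
Tap $l$ is *active* if $[\boldsymbol w^o]_l\ne0$. We study the recursion
$$\begin{aligned}\boldsymbol\psi_{k,i+1}&=\mu\,\mathcal A_{k,i}(\boldsymbol w_{k,i}/\mu)+\mu\,g_k(i)\boldsymbol u_{k,i},\\ \boldsymbol w_{k,i+1}&=\mu\,\mathcal B_{k,i}\Big(\sum_mc_{m,k}\boldsymbol\psi_{m,i+1}/\mu\Big),\qquad\boldsymbol w_{k,0}=\boldsymbol0.\end{aligned}\tag{2}$$
The scalar maps $\mathcal A_{k,i},\mathcal B_{k,i}$ act entrywise, in units of the step size $\mu$. In the *gradient form* $\mathcal B$ is the identity, and in the *proximal form* $\mathcal A$ is the identity.

The gain $g_k(i)$ is either a score $\phi_k(i)$ or its normalized version $\phi_k(i)L/\|\boldsymbol u_{k,i}\|^2$. The score is computed from the errors $e_k(i)=d_k(i)-\boldsymbol u_{k,i}^{\rm T}\boldsymbol w_{k,i}$. We put $\widetilde{\boldsymbol w}_{k,i}=\boldsymbol w^o-\boldsymbol w_{k,i}$ and ${\rm MSD}(i)=N^{-1}\sum_k{\rm E}\|\widetilde{\boldsymbol w}_{k,i}\|^2$. The data before time $i$ generate the $\sigma$-field $\mathcal F_i$.

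The D-SNLMM algorithm is normalized and uses $\phi_k(i)=e_k(i)\,1\{|e_k(i)|<\kappa\hat\sigma_k(i)\}$, where
$$\hat\sigma_k^2(i)=\zeta\hat\sigma_k^2(i-1)+(1-\zeta)\,{\rm med}\{e_k^2(i),\dots,e_k^2(i-N_w+1)\},\qquad0<\zeta<1.$$
With $f(x)=b(1-|x|/W)_+$, its gradient and proximal forms use, respectively,
$$\mathcal A(x)=x-f(x)\,{\rm sign}(x),\qquad\mathcal B(x)={\rm sign}(x)\,(|x|-f(x))_+.\tag{3}$$
In the notation of [1], $\mu=\mu_k/L$, $b=L\beta\upsilon$ and $W=1/(\mu\upsilon)$.

## III. Learning Time and Proposed Attractor

### A. Definition of the Learning Time

Fix a constant $K\ge2$, as large as desired.

*Definition 1:* An algorithm *learns to accuracy $\varepsilon$ in time $T$* if the following hold for every $\boldsymbol w^o$ with $\|\boldsymbol w^o\|\le1$ and at most $Q$ active taps. Here $E_0=K(\|\boldsymbol w^o\|^2+\varepsilon)$.

- (a) ${\rm MSD}(T)\le\varepsilon$.
- (b) ${\rm MSD}(i)\le E_0$ for all $i\le T$.
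- (c) With probability at least $3/4$, $\|\widetilde{\boldsymbol w}_{k,i}\|^2\le E_0$ for all $k$ and all $i\le T$.

Conditions (b) and (c) exclude learning curves that first rise by more than a constant factor.

### B. The $l_0+l_1$ Attractor

We propose the unnormalized score $\phi_k(i)={\rm sign}(e_k(i))$ together with
$$\mathcal S(x)={\rm sign}(x)\,(|x|-b)\,1\{|x|>\lambda\},\qquad0<b\ll1\le\lambda,\tag{4}$$
used at every node either as $\mathcal A$ or as $\mathcal B$. This is the proximal map of $b|x|+\frac12(\lambda-b)^2\,1\{x\ne0\}$. It needs no memory beyond the weights.

*Remark 1:* The threshold $\lambda$ sets the rate at which taps are released from zero. The weak slope $b$ brings released inactive taps back, while active taps drift against it and escape.

## IV. Performance Analysis

We work under the following assumptions.

*Assumption 1:* The network is fixed. The matrix $\boldsymbol C=[c_{m,k}]$ is doubly stochastic and $\|\boldsymbol C-\boldsymbol1\boldsymbol1^{\rm T}/N\|_2<1$. This includes $N=1$ and the Metropolis rule on any connected graph.

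*Assumption 2:* The regressors are $\mathcal N(\boldsymbol0,\boldsymbol I_L)$ and $v_k(i)=\theta_k(i)+\eta_k(i)$. Here $\theta_k(i)\sim\mathcal N(0,\sigma_k^2)$ with $\sigma_k>0$, and $\eta_k(i)$ has an arbitrary fixed law at each node. All these variables are independent.

*Assumption 3:* The maps are measurable, may be chosen from the errors observed before time $i$, and satisfy $|\mathcal A_{k,i}(x)|,|\mathcal B_{k,i}(x)|\le\max(|x|,K)$.

*Assumption 4:* The score $\phi_k(i)$ is a function of $e_k(0),\dots,e_k(i)$ with two properties.

- Either $|\phi_k(i)|\le K$, or $|\phi_k(i)|\le K(1+|e_k(i)|)$ and $\eta_k(i)$ is sub-Gaussian.
- There are fixed intervals $I_1,\dots,I_J$ of positive length such that $|\phi_k(i)|\ge1/K$ whenever the last $J$ errors of node $k$ lie in $I_1,\dots,I_J$, in this order.

*Assumption 5:* $L^{-K}\le\varepsilon\le1/16$, $Q/\varepsilon\ge\Lambda^{30}$ and $0<\mu\le\Lambda^{-30}$.

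*Remark 2:* Assumption 3 admits every shrinkage map, and every gradient attractor whose pull per step is at most $K\mu$. For (3) it imposes nothing in the proximal form, and holds with $b\le K$ in the gradient form.

Assumption 4 admits the sign score and the fixed-threshold Huber score in any noise. In contaminated-Gaussian noise it also admits the linear score and the D-SNLMM score with $N_w\ge3$. For the latter, take $J=N_w$, $I_1=\dots=I_{J-1}=[1,2]$ and $I_J=[r/3,r/2]$, where $r=\min(1,\kappa\sqrt{1-\zeta})$.

The step sizes in Assumption 5 extend far beyond the customary range $\mu<2/L$.

Collect one tap $l$ over the nodes as $\boldsymbol x_i={\rm col}\{[\boldsymbol w_{k,i}]_l\}/\mu$, with increments $\boldsymbol z_i={\rm col}\{g_k(i)[\boldsymbol u_{k,i}]_l\}$. Then
$$\boldsymbol x_{i+1}=\mathcal B_i\big(\boldsymbol C^{\rm T}(\mathcal A_i(\boldsymbol x_i)+\boldsymbol z_i)\big),\tag{5}$$
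and Assumptions 1 and 3 give
$$\|\boldsymbol x_{i+1}\|^2\le\|\boldsymbol x_i\|^2+2\mathcal A_i(\boldsymbol x_i)^{\rm T}\boldsymbol z_i+\|\boldsymbol z_i\|^2+2NK^2.\tag{6}$$

### A. Mean Behavior

**Lemma 1.** *We have ${\rm E}\{g_k(i)\boldsymbol u_{k,i}\mid\mathcal F_i\}=\vartheta_k(i)\widetilde{\boldsymbol w}_{k,i}$ with $|\vartheta_k(i)|\le C$. For the unnormalized sign score, $\vartheta_k(i)>0$, and $\vartheta_k(i)\ge c$ whenever $\|\widetilde{\boldsymbol w}_{k,i}\|\le2$.*

*Proof:* Given $\mathcal F_i$, the gain depends on $\boldsymbol u$ only through $\boldsymbol u^{\rm T}\widetilde{\boldsymbol w}$ and $\|\boldsymbol u\|$. The mean is therefore parallel to $\widetilde{\boldsymbol w}$. If $\|\widetilde{\boldsymbol w}\|\ge1$, its length is at most $({\rm E}\{g^2\mid\mathcal F_i\})^{1/2}\le C\|\widetilde{\boldsymbol w}\|$.

Otherwise, let $F(t)$ be the score at error $t+v$, averaged over $v$. The Gaussian part of $v$ gives $|F'(t)|\le C(1+|t|)$. By symmetry $F(0)$ contributes nothing to the mean, so the same bound follows.

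For the sign score, Gaussian integration by parts shows that $\vartheta_k(i)$ is twice the conditional density of $e_k(i)$ at zero. ∎

For the lower bounds, fix an algorithm that learns to accuracy $\varepsilon$ in time $T$. We may assume $T\le L/\varepsilon$, since otherwise those bounds hold. We may also assume $Q\le L/\Lambda$, since reducing $Q$ to this level costs only a logarithmic factor.

Take the test vector whose first $Q$ entries equal
$$a=4\sqrt{\varepsilon/Q}$$
and whose other entries vanish. Then $E_0=17K\varepsilon$. From now on $\boldsymbol x_i$ is the active tap $1$, and $\boldsymbol y_i$ is the inactive tap $L$.

The active taps are exchangeable, and so are the inactive taps. Definition 1 and Markov's inequality therefore yield
$${\rm P}\Big\{\|\boldsymbol x_T\|\ge\frac a{2\mu}\Big\}\ge\frac34,\qquad{\rm E}\|\boldsymbol y_i\|^2\le S\triangleq\frac{C\varepsilon}{L\mu^2}\quad(i\le T).\tag{7}$$

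**Lemma 2.** *(a) If $\mu\le a^2$, then $\mu T\ge c$. (b) For all $k$ and $J\le i\le T$, ${\rm P}\{|g_k(i)|\ge c\}\ge c$.*

*Proof:* (a) Suppose $\mu T\le1$. By Definition 1(b), ${\rm E}\|\boldsymbol z_i\|^2\le C$. By Lemma 1, the conditional mean of $\boldsymbol z_i$ has norm at most $C(a+\mu\|\boldsymbol x_i\|)$. Using $2a\|\boldsymbol x_i\|\le a^2T+\|\boldsymbol x_i\|^2/T$ in (6), we obtain
$${\rm E}\|\boldsymbol x_{i+1}\|^2\le(1+C/T)\,{\rm E}\|\boldsymbol x_i\|^2+C(1+a^2T).$$
With (7), this gives $a^2\le C\mu^2(T+a^2T^2)\le Ca^2\mu T$.

(b) Suppose the first $j$ errors of the pattern in Assumption 4 occur with probability at least $c_j>0$. By Markov's inequality, on at least half of this event the next deviation is bounded by a constant depending on $c_j$. There the next error falls in $I_{j+1}$ with probability bounded below. Induct on $j$, and note that $L/\|\boldsymbol u_{k,i}\|^2\to1$ in probability. ∎

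### B. Behavior of the Inactive Taps

While the deviations at all nodes are bounded, the increments $\boldsymbol z_i$ have bounded conditional moments of every fixed order. They also satisfy $\|\boldsymbol z_i\|\le C\Lambda^2$ except with negligible conditional probability. We apply Azuma's inequality after truncating at this level, which changes conditional means negligibly.

**Lemma 3.** *Let a process obey (5) with such increments, and let their conditional mean be $O(\mu\|\boldsymbol x_i\|)$, up to a polynomially bounded stopping time. Let $\Lambda^4\le r\le\mu^{-1/2}$. Off a negligible event, every passage of $\|\boldsymbol x_i\|$ from at most $r/2$ to above $r$ up to that time takes at least $r^2/\Lambda^7$ steps.*

*Proof:* By (6) and Azuma's inequality, over $t$ steps that each start from norm at most $r$, the squared norm grows by at most $Cr\Lambda^3\sqrt t+C\Lambda^4t$. This is $o(r^2)$ for $t\le r^2/\Lambda^7$. ∎

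Define
$$h=\Lambda^{-5}\min(1/a,\ \mu^{-1/2})\ \ge\ \Lambda^{10}/4.\tag{8}$$
Let $t_x$ and $t_y$ be the first times at which $\|\boldsymbol x_i\|>h$ and $\|\boldsymbol y_i\|>h$. Let $\tau^*$ be the first time at which $\|\widetilde{\boldsymbol w}_{k,i}\|^2>E_0+3(a^2+\mu)$ for some $k$.

**Proposition 1.** *The event $\mathcal E=\{t_y\le\min(T,\tau^*)\}$ has probability at least $1/30$.*

*Proof:* See Appendix A. ∎

Thus, to find the $Q$ active taps, the algorithm must let a constant fraction of all taps grow to size $\mu h$ at some time.

### C. Mean-Square Behavior

**Theorem 1.** *Under Assumptions 1–5, any algorithm (2) that learns to accuracy $\varepsilon$ in time $T$ satisfies*
$$T\gtrsim\frac{L^{1/3}Q^{2/3}}\varepsilon.\tag{9}$$
*In the gradient form it also satisfies $T\gtrsim\sqrt{L/\varepsilon}$.*

*Proof:* By Lemmas 1 and 3, on $\mathcal E$ the norm $\|\boldsymbol y_i\|$ exceeds $h/2$ for at least $h^2/\Lambda^7$ instants, off a negligible event. Proposition 1 and (7) give $TS\ge ch^4/\Lambda^7$, that is,
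$$\varepsilon T\gtrsim L\min(\mu^2/a^4,\ 1).\tag{10}$$
If $\mu>a^2$, then $\varepsilon T\gtrsim L$, which implies both claims. Otherwise $\mu\ge c/T$ by Lemma 2(a), and (10) becomes $(\varepsilon T)^3\gtrsim LQ^2$. This proves (9).

In the gradient form, $\boldsymbol w_{k,T}$ is an $\mathcal F_{T-1}$-measurable vector plus $\mu\sum_mc_{m,k}g_m(T-1)\boldsymbol u_{m,T-1}$. The summands are conditionally independent. By Lemmas 1 and 2(b), the expected trace of the conditional covariance of each $g_m\boldsymbol u_m$ is at least $cL-C$. Hence $\varepsilon\ge c\mu^2L\ge cL/T^2$ when $\mu\le a^2$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $Q,\varepsilon$ as in Assumption 5. Consider the sign score with the attractor (4), in either form. Put $\chi=0$ for the proximal form with $\boldsymbol C=\boldsymbol1\boldsymbol1^{\rm T}/N$, and $\chi=1$ otherwise. There are $\mu,b,\lambda$, independent of the noise laws, for which the algorithm satisfies Assumptions 3–5 and learns to accuracy $\varepsilon$ in a time*
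$$T\lesssim\frac{L^{1/3}Q^{2/3}}\varepsilon+\chi\sqrt{\frac L\varepsilon}.\tag{11}$$
*Moreover, ${\rm MSD}(i)\le\varepsilon$ for all $T\le i\le L^KT$.*

*Proof:* See Appendix B. ∎

**Theorem 3.** *Under Assumptions 1–5, consider the attractor (3) with any $W\in(0,\infty]$. Let $0\le b\le K$ in the gradient form, or $b\ge0$ in the proximal form. If the algorithm learns to accuracy $\varepsilon$ in time $T$, then*
$$T\gtrsim\sqrt{LQ}/\varepsilon.\tag{12}$$

*Proof:* See Appendix C. ∎

### D. Some Insights

*Remark 3:* The exponent can be read informally as follows. Testing a tap of size $a$ takes $a^{-2}$ samples. The evidence can be stored only in the weight itself, whose squared size during the test is about $\mu^2a^{-2}$. Testing all $L$ taps within time $T$ therefore costs an average MSD of $L\mu^2a^{-4}/T$. Substituting $\mu\approx1/T$ and $a^2\approx\varepsilon/Q$ gives (9).

The optimal rule spreads the tests over time. An inactive weight then stays near zero except for rare long excursions, which a Gaussian model of the weight errors cannot describe.

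*Remark 4:* For $Q=\sqrt L$ and fixed $\varepsilon$, LMS takes time $L$ and D-SNLMM takes at least $L^{3/4}$. The rule (4) takes $L^{2/3}$, which is optimal among attractors, while an unrestricted estimator takes $L^{1/2}$.

*Remark 5:* The bounds match on every network in the gradient form. They match for the whole class (2) when $Q^4\ge L\varepsilon^3$ or $\boldsymbol C=\boldsymbol1\boldsymbol1^{\rm T}/N$. In the remaining case we have not determined whether the second term of (11) can be removed.

The results are asymptotic in $L$ and worst-case over $\boldsymbol w^o$. The logarithmic factors are not optimized, and the dependence on $N$ is not tracked. Step sizes that vary by more than a constant factor, growing mini-batches, proportionate updates and auxiliary accumulators lie outside the class studied.

## V. Conclusion

We have shown that zero attraction can reduce the effective dimension of a constant-step adaptive filter from $L$ to $L^{1/3}Q^{2/3}$, and no further, up to logarithmic factors. A hard threshold with a weak $l_1$ slope reaches this limit under arbitrary impulsive noise, whereas the standard $l_0$ attractor does not. Reaching the statistical limit requires a change in the structure of the recursion.

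## Appendix A. Proof of Proposition 1

We show that a small tap forgets its past within about $h^2$ steps. Over so short a time, the data cannot distinguish an active tap from an inactive one.

Define the norm
$$V(\boldsymbol x)=\max\big(\|\boldsymbol x\|_1,\ \sqrt{N-1/2}\,\|\boldsymbol x\|\big).$$
Let ${\rm sgn}$ be the entrywise sign with ${\rm sgn}(0)=1$.

**Lemma 4.** *There is $\gamma>0$ with the following property. If $M\ge V(\boldsymbol x)$ and $r\triangleq K+\|\boldsymbol z\|_1\le\gamma M$, then $\boldsymbol x^+=\mathcal B(\boldsymbol C^{\rm T}(\mathcal A(\boldsymbol x)+\boldsymbol z))$ satisfies*
$$V(\boldsymbol x^+)\le M+{\rm sgn}(\mathcal A(\boldsymbol x))^{\rm T}\boldsymbol z.$$

*Proof:* Put $\boldsymbol x'=\mathcal A(\boldsymbol x)$ and $\boldsymbol x''=\boldsymbol C^{\rm T}(\boldsymbol x'+\boldsymbol z)$. Each step of $\boldsymbol x\to\boldsymbol x'\to\boldsymbol x''\to\boldsymbol x^+$ raises the $l_1$ and $l_2$ norms by at most $O(r)$.

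For $\boldsymbol p\ne\boldsymbol0$ we have $\sqrt{N-1/2}\,\|\boldsymbol C^{\rm T}\boldsymbol p\|<V(\boldsymbol p)$. Indeed, either $\|\boldsymbol C^{\rm T}\boldsymbol p\|<\|\boldsymbol p\|$, or $\boldsymbol p$ is a multiple of $\boldsymbol1$ and $\|\boldsymbol p\|_1=\sqrt N\|\boldsymbol p\|$. By compactness,
$$\sqrt{N-1/2}\,\|\boldsymbol x^+\|\le(1-c)M+O(r).$$

If some $\boldsymbol p\in\{\boldsymbol x,\boldsymbol x',\boldsymbol x''\}$ has an entry of modulus at most $r$, then $\|\boldsymbol p\|_1\le\sqrt{N-1}\,\|\boldsymbol p\|+r$. In that case $\|\boldsymbol x^+\|_1\le(1-c)M+O(r)$ as well. For small $\gamma$, both bounds are below $M-r$, which suffices.

Otherwise all entries of these three vectors exceed $r$ in modulus, and
$$\|\boldsymbol x^+\|_1\le\|\boldsymbol x''\|_1\le\|\boldsymbol x'+\boldsymbol z\|_1=\|\boldsymbol x'\|_1+{\rm sgn}(\boldsymbol x')^{\rm T}\boldsymbol z\le M+{\rm sgn}(\boldsymbol x')^{\rm T}\boldsymbol z.\qquad∎$$

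Call two solutions $\boldsymbol x_i,\boldsymbol y_i$ of (5), with the same maps, *aligned* if their increments satisfy
$${\rm sgn}(\mathcal A_i(\boldsymbol x_i))\odot\boldsymbol z_i^x={\rm sgn}(\mathcal A_i(\boldsymbol y_i))\odot\boldsymbol z_i^y,$$
where $\odot$ is the entrywise product. Let $\omega_i$ be the sum of the entries of this common vector, and let $M_i=\max(V(\boldsymbol x_i),V(\boldsymbol y_i))$.

**Lemma 5.** *Suppose two solutions are aligned during the $J$ steps starting at time $i$. Suppose the increments have conditional mean zero and bounded conditional eighth moments, and $\Omega=\sum_{t=i}^{i+J-1}\omega_t$ has conditional variance at least $c$. Then there is a constant $M_*$ such that, conditionally on the past,*
$${\rm E}\sqrt{M_{i+J}}\le\sqrt{M_i}-cM_i^{-3/2}\qquad\text{if }M_i\ge M_*.$$

*Proof:* Write $M=M_i$, and let $Z$ be the sum of the norms of the $J$ increments. On $\{Z\le\sqrt M\}$, repeated use of Lemma 4 gives $M_{i+J}\le M+\Omega$. Hence
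$$\sqrt{M_{i+J}}\le\sqrt M+\frac\Omega{2\sqrt M}-\frac{\Omega^2}{16M^{3/2}}.$$
On $\{Z>\sqrt M\}$ both sides are $O(Z^2)$, and ${\rm E}\{Z^2;Z>\sqrt M\}\le CM^{-3}$. Take expectations. ∎

*Step 1: A reference law.* Let $\tau$ be the first time at which taps $2,\dots,L-1$ alone give a squared deviation above $E_0$ at some node. Put $n=\lceil\Lambda^2h^2\rceil$. Fix a time $s$ and condition on a history $\mathcal F_s$ with $\min(t_x,t_y,\tau)>s$.

The contribution of taps $1$ and $L$ to the error is
$$\delta_k(i)=[\boldsymbol u_{k,i}]_1[\widetilde{\boldsymbol w}_{k,i}]_1+[\boldsymbol u_{k,i}]_L[\widetilde{\boldsymbol w}_{k,i}]_L.$$
Define a law ${\rm P}'$ on $[s,s+2n]$ by subtracting $\delta_k(i)$ from the error for $i<\tau$, and by using the error $v_k(i)$ for $i\ge\tau$.

Write $([\boldsymbol u_{k,i}]_1,[\boldsymbol u_{k,i}]_L)=R_k(i)(\cos\alpha_k(i),\sin\alpha_k(i))$. The *environment* consists of the radii $R_k(i)$, the other regressor entries and the noises. Under ${\rm P}'$ it determines the errors, the gains, the maps and $\tau$.

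Given the environment, $\boldsymbol x_i$ and $\boldsymbol y_i$ are therefore Markov chains with the same transition kernels. The entries of an increment are independent and distributed as $\varrho_k(i)\cos\alpha$, where $\varrho_k(i)=|g_k(i)|R_k(i)$ and $\alpha$ is uniform.

*Step 2: Coupling.* We couple $\boldsymbol x_i$ with a chain $\boldsymbol y_i'$ that has the same law as $\boldsymbol y_i$ given the environment. Divide time into blocks of $J$ steps. Once the chains meet, they move together.

Given the past, each error under ${\rm P}'$ is $\eta_k(i)$ plus a centered Gaussian with variance in $[\sigma_k^2,\sigma_k^2+E_0]$. These errors are independent of each other and of the current radii. Hence, in each block, all nodes see the pattern of Assumption 4 with probability at least $c$.

If $M_i\ge M_*$ at the start of a block, align the chains. This is possible because the increment entries are independent and symmetric. The pattern gives ${\rm E}\,\Omega^2\ge c$, so Lemma 5 applies.

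If $M_i<M_*$, align the chains for $J-1$ steps and use a maximal coupling in the last step. With probability at least $c$, the following all occur:

- every node sees the pattern;
- the first $J-1$ increments are bounded by a large constant;
- the last radii are so large that each $\varrho_k$ exceeds the distance between the $k$th entries of $\mathcal A(\boldsymbol x)$ and $\mathcal A(\boldsymbol y')$.

The two laws of the $k$th entry before combination then have densities at least $1/(\pi\varrho_k)$ on a common interval of length $\varrho_k$. So the chains meet with conditional probability at least $\pi^{-N}$. In any case, ${\rm E}\sqrt{M_{i+J}}\le\sqrt{M_i}+C$.

For a large constant $C_0$, it follows that $(\sqrt{M_i}+C_0)\,1\{\text{not met}\}$ decreases in mean by at least $ch^{-3/2}$ per block, until the chains meet or a norm exceeds $h$. Its initial value is $O(\sqrt h)$, so this takes at most $Ch^2$ steps on average. Iterating Markov's inequality gives the following statement.

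**(F)** *Off a negligible event, by time $s+n$ the chains have met or one of their norms has exceeded $h$.*

*Step 3: Change of measure.* Apply Lemma 3 under ${\rm P}'$ with $r=\Lambda^5h$. Off a negligible event, throughout the window,
$$\mu\|\boldsymbol x_i\|,\ \mu\|\boldsymbol y_i\|\le\sqrt\mu,\qquad|\delta_k(i)|\le C\Lambda(a+\sqrt\mu)\le C\Lambda^{-4}/h.\tag{A.1}$$

Under both laws, the run is the same function of the regressors and errors. Before $\tau$, given the past, the regressors and the impulses, the errors are Gaussian under both laws, with means that differ by $\delta_k(i)$.

Stop the likelihood ratio $d{\rm P}/d{\rm P}'$ at $\tau$, or just before an error is drawn while (A.1) fails. The squared shifts then sum to at most $Cn\Lambda^{-8}/h^2\le C\Lambda^{-6}$. So the stopped ratio has second moment at most $2$, and it lies in $[1/2,2]$ off a ${\rm P}'$-negligible event. By the Cauchy–Schwarz inequality, this event and the failure of (A.1) before $\tau$ are also ${\rm P}$-negligible.

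Consequently, ${\rm P}$ and ${\rm P}'$ agree within a factor $2$, up to a negligible term, on events determined by time $\min(\tau,s+2n)$. Also, by (A.1), taps $1$ and $L$ add at most $3(a^2+\mu)$ to the squared deviation. Hence, if $t_y$ lies in the window and $t_y<\tau$, then $t_y<\tau^*$ off a negligible event.

*Step 4: Summation.* Suppose $s+n<t_x\le\min(s+2n,T)$ and $t_x<\tau$ in the coupled system. By (F), $\|\boldsymbol y'\|$ exceeds $h$ no later than $t_x$. Changing measure twice and averaging over $\mathcal F_s$, we obtain, up to a negligible term,
$${\rm P}\{s+n<t_x\le\min(s+2n,T),\ t_x<\tau,\ t_y>s\}\le4\,{\rm P}\{\mathcal E,\ s<t_y\le s+2n\}.$$
For $s=0$ the chains start together, so the restriction $t_x>n$ can be dropped. Summing over $s=0,n,2n,\dots$ gives
$${\rm P}\{t_x\le T<\min(t_y,\tau)\}\le8\,{\rm P}(\mathcal E)+o(1).\tag{A.2}$$
The same argument with $s=\max(0,T-n)$ gives
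$${\rm P}\Big\{T<\min(t_x,t_y,\tau),\ \|\boldsymbol x_T\|\ge\frac a{2\mu}\Big\}\le4\,{\rm P}(\mathcal E)+4\,{\rm P}\Big\{\|\boldsymbol y_T\|\ge\frac a{2\mu}\Big\}+o(1).\tag{A.3}$$
By (7), the last probability is at most $CQ/L=o(1)$.

By (7) and Definition 1(c), with probability at least $1/2$ we have both $\|\boldsymbol x_T\|\ge a/(2\mu)$ and $\min(\tau,\tau^*)>T$. This event is covered by $\mathcal E$ and the events on the left of (A.2) and (A.3). Hence $1/2\le13\,{\rm P}(\mathcal E)+o(1)$. ∎

## Appendix B. Proof of Theorem 2

In this appendix $\boldsymbol w^o$ is any vector allowed by Definition 1, and the symbols $h$ and $a$ are redefined. Put
$$h=\Lambda^5\sqrt{Q/\varepsilon},\qquad T_1=\Lambda^{30}\Big(\frac{L^{1/3}Q^{2/3}}\varepsilon+\chi\sqrt{\frac L\varepsilon}\Big),$$
$$b=1/h,\qquad\mu=1/T_1,\qquad T=\lceil\Lambda^6T_1\rceil,\qquad\Delta=\Lambda^{2/3},\qquad H=\Lambda^{3/4}.$$
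Then $T_1\ge\Lambda^{20}h^2$ and $h/T_1\le L^{-1/3}$. We choose $\lambda\in[1,\Delta]$ in Step 2.

*Step 1: A free chain.* Consider
$$\boldsymbol q_{i+1}=\mathcal S\big(\boldsymbol C^{\rm T}(\boldsymbol q_i+\boldsymbol n_i)\big),\qquad\boldsymbol q_0=\boldsymbol0,\tag{B.1}$$
where the entries of $\boldsymbol n_i$ are independent standard normals conditioned on $[-\Delta,\Delta]$.

Since $|\mathcal S(x)-x|\le\Delta$, the average moves by at most $2\Delta$ per step, and Assumption 1 gives $\|\boldsymbol q_i-\bar q_i\boldsymbol1\|\le C\Delta=o(H)$. Therefore
$$\bar q_{i+1}=\bar q_i+\bar n_i-b\,{\rm sign}(\bar q_i)\qquad\text{if }|\bar q_i|\ge H/5.\tag{B.2}$$

A *cycle* runs from $\boldsymbol0$ to the next visit to $\boldsymbol0$. An *excursion* starts when $|\bar q_i|\ge H$ and lasts until $|\bar q_i|<H/5$. Let $\rho(\lambda)$ be the probability that a cycle contains an excursion.

Lemma 5 applies to two identical copies of (B.1), with $J=1$. If $V(\boldsymbol q_i)<M_*$, then with probability at least $c$ all entries of $\boldsymbol q_i+\boldsymbol n_i$ lie in $[-1,1]$, and then $\boldsymbol q_{i+1}=\boldsymbol0$. Thus, for a large constant $C_0$, the function $(\sqrt{V(\boldsymbol q)}+C_0)\,1\{\boldsymbol q\ne\boldsymbol0\}$ has drift at most $-c(1+V(\boldsymbol q))^{-3/2}$ away from $\boldsymbol0$.

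Since $V(\boldsymbol q)=N|\bar q|+O(\Delta)$, optional stopping has two consequences.

- From $|\bar q|<H$, the mean time until a return to $\boldsymbol0$ or a new excursion is at most $CH^2$.
- After an excursion, another one occurs in the same cycle with probability at most $1/\sqrt5+o(1)<1/2$.

During a positive excursion, (B.2) bounds the drifts of $\bar q$, $\bar q^2$ and $\bar q^3$ by $-b$, $-2b\bar q+C$ and $-3b\bar q^2+C\bar q$. Summing these in turn over the excursion gives
$${\rm E}\sum1\le CHh,\qquad{\rm E}\sum\bar q_i\le CHh^2,\qquad{\rm E}\sum\bar q_i^2\le CHh^3.$$
Moreover, $\bar n_i$ is symmetric with variance at least $1/(2N)$, so $\exp(8Nb\bar q_i)$ is a submartingale during the excursion. Optional stopping shows that the excursion reaches $h$ with probability at least $c/h$.

If $\chi=0$, all entries of $\boldsymbol q_i$ are equal. From any nonzero state, $|\bar q|$ is at least $\lambda+1$ after one step with probability at least $c$. The same submartingale shows that it then reaches $H$ before falling to $\lambda$ with probability at least $c/H$. Hence ${\rm P}\{\boldsymbol q_1\ne\boldsymbol0\}\le CH\rho(\lambda)$ in this case.

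*Step 2: Choice of $\lambda$.* A cycle is almost surely finite, and almost surely no argument of $\mathcal S$ in it equals $\pm\lambda$. So $\rho$ is continuous, by dominated convergence. Clearly $\rho(\Delta)=0$. Requiring all noise entries to exceed $2$ for $\lceil H\rceil$ steps gives $\rho(1)\ge c^H=L^{-o(1)}$. We can therefore fix $\lambda$ with $\rho(\lambda)=h/T_1$.

For one cycle, Step 1 now gives
$$\begin{aligned}{\rm E}\{\text{length}\}&\le C(H^2+\rho Hh)\le C\Lambda^2,\\ {\rm E}\sum\|\boldsymbol q_i\|^2&\le C\big(H^4\,{\rm P}\{\boldsymbol q_1\ne\boldsymbol0\}+\rho Hh^3\big)\le C\Lambda^4(\chi+h^4/T_1),\\ {\rm P}\{\bar q\text{ reaches }+h\}&\ge c\rho/h=c/T_1.\end{aligned}\tag{B.3}$$

Off a negligible event, every sum of $t$ consecutive $\bar n_i$ within a polynomial horizon has modulus at most
$$\Lambda\sqrt t\le rt+\Lambda^2/r\qquad\text{for all }r>0.\tag{B.4}$$
With (B.2), this gives $|\bar q_i|\le\Lambda^3h$. From any such state, the mean return time to $\boldsymbol0$ is at most $C\Lambda^3h^2\le T_1$. From $\boldsymbol0$, Wald's identity and (B.3) bound the mean time to reach $+h$ by $C\Lambda^2T_1$. Iterating Markov's inequality gives the following statement.

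**(R)** *Off a negligible event, by time $\Lambda^5T_1$ the first cycle has ended and $\bar q$ has reached $+h$.*

*Step 3: Bounds for every tap.* All statements below concern times up to $L^KT$ and hold off a negligible event. Consider a tap with true value $a\ge0$; negative values are symmetric. Let $\boldsymbol x_i$ be its vector just after $\mathcal S$ is applied, in units of $\mu$.

In both forms, $\boldsymbol x_i$ obeys (B.1) with $\boldsymbol n_i$ replaced by $\boldsymbol z_i$, whose entries have modulus at most $\Delta$. The weights equal $\mu\boldsymbol x_i$ in the proximal form, and are within $\mu\Delta$ of it in the gradient form. By Lemma 1, whenever $|\bar x_i|\ge H/5$,
$$\bar x_{i+1}=\bar x_i+\omega_i+\bar\vartheta_i(a-\mu\bar x_i)-b\,{\rm sign}(\bar x_i)+O(\mu\Delta).\tag{B.5}$$
Here $\bar\vartheta_i>0$ is the average of the $\vartheta_k(i)$. The $\omega_i$ are uniformly sub-Gaussian martingale differences, so their sums obey (B.4).

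Above $\max(a/\mu,H/5)$ the drift is at most $-b/2$, and below $-H/5$ it is at least $b/2$. Hence
$$-\Lambda^3h\le\bar x_i\le a/\mu+\Lambda^3h.\tag{B.6}$$
Put $d=\Lambda^4b=\Lambda^{-1}\sqrt{\varepsilon/Q}$. By (B.6), the weight error of this tap never exceeds $a+d$ at any node.

*Step 4: Inactive taps.* Fix a node and a time. Let $y=\boldsymbol u^{\rm T}\widetilde{\boldsymbol w}+\theta$, with conditional variance $\nu^2$, and let $y'$ be a conditionally independent copy of $y$. Set
$$\boldsymbol G={\rm sign}(e)\big(\boldsymbol u-\widetilde{\boldsymbol w}y/\nu^2\big)+\widetilde{\boldsymbol w}y'/\nu^2.$$
Given the past, the vector in parentheses is centered Gaussian and independent of $e$. Thus the vectors $\boldsymbol G$ are $\mathcal N(\boldsymbol0,\boldsymbol I_L)$ and independent over nodes and times. Moreover, ${\rm sign}(e)\boldsymbol u=\boldsymbol G+r\widetilde{\boldsymbol w}$ for a scalar $r$ with $|r|\le C\Lambda$.

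For an inactive tap $l$, (B.6) shows that each increment is within $\delta=\Lambda^5\mu h$ of $[\boldsymbol G]_l$. Let $\boldsymbol q_i^{l,\pm}$ solve (B.1) with noise entries $[\boldsymbol G]_l\pm\delta$. Since $\mathcal S$ is nondecreasing and $\boldsymbol C$ is nonnegative,
$$\boldsymbol q_i^{l,-}\le\boldsymbol x_i\le\boldsymbol q_i^{l,+}\quad\text{entrywise}.$$
With $F(\boldsymbol q)=\min(\|\boldsymbol q\|^2,\Lambda^7h^2)$, this and (B.6) give $\|\boldsymbol x_i\|^2\le F(\boldsymbol q_i^{l,-})+F(\boldsymbol q_i^{l,+})$. The comparison chains are independent across taps.

Since $\delta^2T\le2\Lambda^{-4}$, over $T$ steps the likelihood ratio of the shifted noise to the noise in (B.1) is at most $2$, off an event negligible under both laws. By (R), a cycle of $\boldsymbol q^{l,\pm}$ therefore lasts more than $T$ steps with negligible probability.

Decomposing at the last visit to $\boldsymbol0$ bounds ${\rm E}F(\boldsymbol q_i^{l,\pm})$ by the expected sum of $F$ over the first $i$ steps of one cycle. So (B.3) gives
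$${\rm E}F(\boldsymbol q_i^{l,\pm})\le C\Lambda^4(\chi+h^4/T_1).$$
By Chernoff's bound for independent variables in $[0,\Lambda^7h^2]$, the squared deviation due to all inactive taps is, at each node, at most
$$C\mu^2\big(L\Lambda^4\chi+L\Lambda^4h^4/T_1+\Lambda^9h^2\big)\le\varepsilon/4.\tag{B.7}$$
The first term also absorbs the extra $C\mu^2\Delta^2L$ of the gradient form.

Together with Step 3, this yields $\|\widetilde{\boldsymbol w}_{k,i}\|^2\le2\|\boldsymbol w^o\|^2+\varepsilon$ at all times. In particular, $\bar\vartheta_i\ge c$ by Lemma 1.

*Step 5: Active taps.* Taps with $a<4d$ have error at most $5d$, so let $a\ge4d$. Until $\bar x_i$ reaches $h$, the weight error $\widetilde w$ of this tap is nonnegative at every node.

Let $Y$ be the output error without this tap's contribution. Relative to the standard normal law, the increment has conditional density
$$1+{\rm sign}(z)\,{\rm P}\{|Y|<\widetilde w|z|\mid\mathcal F_i\},$$
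which is nondecreasing in $z$. The increments are conditionally independent across nodes. By quantile coupling they dominate independent standard normals, and these coincide with the noise in (B.1) off a negligible event. Monotonicity and (R) show that $\bar x_i$ reaches $h$ by time $\Lambda^5T_1$.

For any $r\ge d$, the drift in (B.5) is at least $cr$ while $H/5\le\bar x_i\le(a-r)/\mu$. By (B.4), in this range $\bar x_i$ advances at speed $cr$, up to a total setback of $C\Lambda^2/r$. For $r=d$ the setback is $o(h)$, so $\bar x_i$ never falls below $h/2$ again.

Likewise, if $a-\mu\bar x_i\le4r$, then within $C/\mu$ steps this gap is at most $r$, and it stays below $2r$ afterwards. After $O(\Lambda)$ halvings of $r$ the gap is at most $2d$. With (B.6), every active tap has error at most $5d$ from time $T$ on. Hence
$$\|\widetilde{\boldsymbol w}_{k,i}\|^2\le25Qd^2+\varepsilon/4\le\varepsilon/2,\qquad T\le i\le L^KT.$$

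Finally, $\|\boldsymbol w_{k,i}\|\le\mu\sum_m\sum_{t<i}\|\boldsymbol u_{m,t}\|$ always holds, and this bound has polynomially bounded fourth moments. The negligible events therefore add $o(\varepsilon)$ to the MSD, and all parts of Definition 1 hold. ∎

## Appendix C. Proof of Theorem 3

We return to the test vector and the level $h$ of Section IV. By (10) and Lemma 2(a), we may assume $c/T\le\mu\le a^2$, so that $h=\Lambda^{-5}/a$. It suffices to prove
$$S\gtrsim h^2/(\mu T)^2,\tag{C.1}$$
since (7) then gives $(\varepsilon T)^2\gtrsim LQ$.

If $\min(b,W)\ge\Lambda^3$ in the proximal form, then $\boldsymbol y_i=\boldsymbol0$ up to $t^*=\min(T,\tau^*)$ off a negligible event. This contradicts Proposition 1. So the attractor moves each entry by at most $\Lambda^3$. Off a negligible event, up to $t^*$, both the steps of $\bar y_i$ and $\|\boldsymbol y_i-\bar y_i\boldsymbol1\|$ are then $O(\Lambda^3)=o(h)$.

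Put $h'=h/(4\sqrt N)$. On $\mathcal E$ we have $|\bar y_{t_y}|\ge3h'$, off a negligible event.

*Case 1: $b\le\Lambda^6/h$.* Here $\bar y_{i+1}=\bar y_i+\bar z_i+O(b)$. By Lemmas 1 and 2(b), ${\rm E}\bar z_i^2\ge c-C\mu^2S$ for $J\le i<T$. Consequently,
$${\rm E}\bar y_{i+1}^2\ge{\rm E}\bar y_i^2+c-C(\mu S+b\sqrt S+b).$$
Sum over $i$ and use $b=o(1)$. This gives $S\ge c\min(T,1/\mu,1/b^2)\gtrsim h^2$, which implies (C.1).

*Case 2: $b>\Lambda^6/h$ and $W\ge h'$.* On $\mathcal E$, $|\bar y_i|$ must cross $[h'/4,h'/2]$ upward. In this interval the attractor moves every entry toward zero by at least $\Lambda^6/(4h)$. The conditional mean of $\bar z_i$ is only $O(\mu h)=O(\Lambda^{-10}/h)$.

A crossing in $t$ steps therefore needs a martingale gain of at least
$$h'/8+t\Lambda^6/(8h)\ge c\Lambda^3\sqrt t.$$
By Azuma's inequality this has negligible probability, contradicting Proposition 1. So this case cannot occur.

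*Case 3: $W<h'$.* The attractor does not act while $|\bar y_i|\ge2h'$. On $\mathcal E$, follow $|\bar y_i|$ from time $t_y$ until it falls below $2h'$ or time $t^*$ is reached. By Lemma 1, it is a martingale up to a drift $O(\mu\|\boldsymbol y_i\|)$. Optional stopping gives
$$h'\,{\rm P}(\mathcal E)\le{\rm E}(|\bar y_{t^*}|-2h')_++C\mu T\sqrt S+o(1).$$
The negligible events contribute $o(1)$ by the Cauchy–Schwarz inequality, because all second moments involved are polynomially bounded.

The steps are $o(h')$, so the first term on the right is at most ${\rm E}|\bar y_{t^*-1}|+o(1)$. At time $t^*-1$ the squared deviation at every node is at most $C\varepsilon$. Since $t^*$ is invariant under permutations of the inactive taps, ${\rm E}\bar y_{t^*-1}^2\le CS$. With Proposition 1 and $\mu T\ge c$, we obtain $h\le C\mu T\sqrt S$, which is (C.1). ∎
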